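# LOOK-UP TABLES FOR CONVEX AND CONCAVE ENVELOPES OF MULTILINEAR FUNCTIONS OVER A UNIT HYPERCUBE AND OVER GUB SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we estimate how many closed-form formulae are needed to tabulate the convex envelopes of all multilinear functions of a given order $m$. A formula is a maximum of affine functions whose coefficients depend linearly on those of the multilinear function. The domain is defined by $R$ generalized upper bounding (GUB) constraints in $s$ binary variables each, so that $s=1$ gives the unit hypercube. For fixed $m\ge2$ and $R\to\infty$, we show that the smallest table has $R^{(1+o(1))nd}$ entries, where $n=Rs$ and $d=s^m\binom Rm$ is the number of coefficients. The same estimate holds if all the coefficients are confined to an arbitrarily small interval about $+1$. For a sufficiently small interval about $-1$, it holds with $s^m$ replaced by $s^m-1$. As an application, the number of primitive L-types of $n$-dimensional lattices is shown to be $n^{(1/2+o(1))n^3}$.

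*Keywords and phrases.* Convex envelopes, multilinear functions, GUB constraints, regular subdivisions, L-types.

## 1. Introduction

Closed-form convex envelopes of multilinear functions are a basic ingredient of relaxations for nonconvex programs. Such formulae are known for submodular functions (Lovász, 1983), for the sum of all products of two variables (Rikun, 1997), for the sum of all products of $m$ variables (Sherali, 1997), and for further structured or symmetric classes (Tawarmalani, Richard, and Xiong, 2013, and Xu, Adams, and Gupte, 2020). In his closing section, Sherali (1997) lets the coefficients vary. He gives a formula for $\alpha_{12}x_1x_2+\alpha_{13}x_1x_3+\alpha_{23}x_2x_3$ when $0\le\alpha_{12}\le\alpha_{13}\le\alpha_{23}$, and suggests collecting such results in look-up tables. We ask how large these tables must be. In particular, how many entries are needed to cover the functions whose coefficients are *nearly* all $+1$, or *nearly* all $-1$?

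To make this precise, let $N=\{1,\dots,n\}$ be partitioned into GUB sets $S_1,\dots,S_R$, each of size $s$, and let

$$G=\Big\{x\ge0:\ \sigma_r(x)\equiv\sum_{j\in S_r}x_j\le1\ \text{ for } r=1,\dots,R\Big\}.\tag{1}$$

Let $V$ be the set of vertices of $G$, which are its binary points. For $s=1$, $G$ is the unit hypercube $H$. Given $2\le m\le R$, let $T$ consist of the $m$-subsets of $N$ that meet each GUB set at most once. (All other products of $m$ distinct variables vanish on $V$.) For $\alpha\in\mathbb R^T$, define

$$\phi_\alpha(x)=\sum_{J\in T}\alpha_J\prod_{j\in J}x_j.\tag{2}$$

The convex envelope over $G$ of the restriction of $\phi_\alpha$ to $V$ is

$$\operatorname{env}_\alpha(x)=\min\Big\{\sum_{v\in V}\theta_v\phi_\alpha(v):\ \sum_v\theta_vv=x,\ \sum_v\theta_v=1,\ \theta\ge0\Big\}.\tag{3}$$

For $s=1$, this is the usual convex envelope of $\phi_\alpha$ over $H$. If $e$ is the vector of ones, then $\phi_e$ agrees on $V$ with the *combinatorial multilinear function* (CMF) of order $m$. Sherali (1997, Theorems 3–6) shows that

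$$\operatorname{env}_e(x)=\max\Big\{0,\ \binom k{m-1}\sum_{j\in N}x_j-(m-1)\binom{k+1}m\ \text{ for }k=m-1,\dots,R-1\Big\},\tag{4a}$$

$$\operatorname{env}_{-e}(x)=\max\Big\{-\sum_{k=m}^R\binom{k-1}{m-1}\sigma_{i(k)}(x)\ \text{ for all orderings } i(1),\dots,i(R)\text{ of the GUB sets}\Big\}.\tag{4b}$$

Let $\Lambda(U)$ be the size of a smallest table that covers all $\alpha\in U$ (see Definition 1). Logarithms are to base 2 throughout. Put

$$d=s^m\binom Rm,\qquad \bar d=(s^m-1)\binom Rm,\qquad \rho=\frac{2^{-29}R}{m\log R}.\tag{5}$$

For all $s\ge1$ and $2\le m\le R^{1/3}$, we prove that

$$\rho^{nd}\le\Lambda(U)\le(2R)^{nd}\quad\text{for every open set }U\ni e,\tag{6a}$$

$$\rho^{n\bar d}\le\Lambda(U)\le(2R)^{n\bar d}\quad\text{for every sufficiently small open set }U\ni-e.\tag{6b}$$

When $R\to\infty$ and $m=R^{o(1)}$, these bounds determine $\log\Lambda(U)$ asymptotically, uniformly in $s$. Note that (6a) permits $U=\mathbb R^T$. Thus, although (4a) has at most $R$ pieces, every neighborhood of the CMF needs as many formulae, to first order in the exponent, as all functions of order $m$ together. The much longer formula (4b) extends to a whole neighborhood over the hypercube, where $\bar d=0$. This stability is lost as soon as $s\ge2$.

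The closest earlier work counts regular triangulations, which corresponds to allowing arbitrary values at the vertices. There are 74 for the 3-cube, whose symmetry classes Meyer and Floudas (2005) use to construct envelopes, and 87,959,448 for the 4-cube (Huggins, Sturmfels, Yu, and Yuster, 2008). The case $R=m=2$ concerns products of two simplices, for which asymptotic estimates are given by Santos (2005) and by Allamigeon, Chen, Gaubert, and Goaoc (2026). We know of no earlier asymptotic count for a fixed order and a growing number of sets. In that setting exponentially many vertex values are governed by polynomially many coefficients, so they cannot be varied independently. For comparison, a polynomial threshold function of fixed degree carries asymptotically $n$ bits per coefficient (Baldi and Vershynin, 2019). By (6a), the choice of an envelope formula over $H$ carries $n\log n$ bits per coefficient.

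Section 2 gives general bounds on the size of a table, and Section 3 contains the main construction. We derive (6a) in Section 4 and (6b) in Section 5. Section 6 applies the quadratic case to lattices.

## 2. Preliminary results and some general bounds on look-up tables

**Definition 1.** A *formula* is a function

$$\Phi(\alpha,x)=\max_k\Big\{\sum_{j\in N}\pi^k_j(\alpha)x_j-\pi_0^k(\alpha)\Big\},$$

where $k$ ranges over a finite set and all $\pi_j^k$ and $\pi_0^k$ are linear in $\alpha$. It is *valid at* $\alpha$ if $\Phi(\alpha,x)=\operatorname{env}_\alpha(x)$ for all $x\in G$. A *look-up table* for $U\subseteq\mathbb R^T$ is a collection of formulae, at least one of which is valid at each $\alpha\in U$. The least size of such a table is $\Lambda(U)$.

No restriction is placed on the length of a formula. Since (3) is continuous in $\alpha$, each formula is valid on a closed set.

For a triangulation $\Delta$ of $G$ with vertex set $V$, let $f^\Delta$ denote the function that is affine on each simplex of $\Delta$ and agrees with $f$ on $V$. By (3), $\phi_\alpha^\Delta\ge\operatorname{env}_\alpha$. We say that $\Delta$ *fits* $\alpha$ if equality holds throughout $G$. Every $\alpha$ is fitted by some $\Delta$, since the subdivision of $G$ into the domains of linearity of $\operatorname{env}_\alpha$ can be triangulated without new vertices (see De Loera, Rambau, and Santos, 2010). Define

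$$\mu_J(\Delta)=(n+1)!\int_G\Big(\prod_{j\in J}x_j\Big)^\Delta dx\quad\forall J\in T.\tag{7}$$

The vector $\mu(\Delta)$ is a linear image of the volume vector of Gelfand, Kapranov, and Zelevinsky (1994), and the following result adapts their argument.

**Theorem 1.** *For any $U$, $\Lambda(U)$ is at most the number of distinct vectors $\mu(\Delta)$ among the triangulations that fit some $\alpha\in U$. Each component of $\mu(\Delta)$ takes at most $(2R)^n$ values. In particular, $\Lambda(U)\le(2R)^{nd}$.*

*Proof.* Let $\Phi_\Delta$ be the maximum of the affine functions that interpolate $\phi_\alpha$ on the $n$-simplices of $\Delta$. This is a formula. It is valid whenever $\Delta$ fits $\alpha$, because a convex piecewise affine function is the maximum of its pieces.

Now $\Delta$ fits $\alpha$ if and only if $\phi^\Delta_\alpha$ and $\operatorname{env}_\alpha$ have the same integral, and the former integral is $\alpha\cdot\mu(\Delta)/(n+1)!$. Hence triangulations with the same vector $\mu$ fit the same $\alpha$, and one formula for each such vector suffices.

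Each simplex contributes to (7) the integer $n!\cdot\text{volume}$, multiplied by the number of its vertices at which the product equals 1. Since $n!\operatorname{vol}(G)=n!/(s!)^R\le R^n$, the number $\mu_J(\Delta)$ is an integer between $0$ and $(n+1)R^n$. Finally, $(n+1)R^n+1\le(2R)^n$. □

For lower bounds, call $Z\subseteq V$ a *contact set* of $f$ if there is an affine function $\ell$ such that $f-\ell\ge0$ on $V$, with equality precisely on $Z$. Call $Z$ a *circuit* if its points satisfy, up to scaling, a unique affine dependence

$$\sum_{v\in Z}\lambda_vv=0,\qquad\sum_{v\in Z}\lambda_v=0,$$

and all $\lambda_v\ne0$. In this case, write $D_Z(f)=\sum_{v\in Z}\lambda_vf(v)$. The *regions* of a finite family of nonzero linear forms are the nonempty sets on which every form has a prescribed strict sign.

**Theorem 2.** *Let $U$ be open and let $\alpha^0\in U$. Let $\mathcal Z$ be a family of circuits that are contact sets of $\phi_{\alpha^0}$, and for which the forms $\alpha\mapsto D_Z(\phi_\alpha)$ are nonzero. Then $\Lambda(U)$ is at least the number of regions of these forms.*

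*Proof.* For $Z\in\mathcal Z$, split $\lambda=\lambda^+-\lambda^-$ into its positive and negative parts, scaled so that each sums to 1. Put

$$x^Z=\sum_v\lambda^+_vv=\sum_v\lambda^-_vv,\qquad A_Z^\pm(\alpha)=\sum_v\lambda_v^\pm\phi_\alpha(v).$$

Then $D_Z(\phi_\alpha)=A_Z^+(\alpha)-A_Z^-(\alpha)$, and

$$\operatorname{env}_\alpha(x^Z)\le\min\{A^+_Z(\alpha),A^-_Z(\alpha)\}\quad\forall\alpha.\tag{8}$$

For $\alpha=\alpha^0$ and $x=x^Z$, the optimal solutions of (3) are the feasible solutions supported on $Z$. These form the segment joining $\lambda^+$ and $\lambda^-$. All other vertices of the feasible polytope have strictly greater cost, and this persists near $\alpha^0$. Hence (8) is an equality, for all $Z\in\mathcal Z$, on some open ball $B\subseteq U$ about $\alpha^0$.

Consider a finite table for $U$ and a region $C$. All the forms vanish at $\alpha^0$, so $C\cap B$ is nonempty and open. It is covered by finitely many closed sets of validity. Therefore some formula $\Phi$ of the table is valid on a nonempty open set $O\subseteq C\cap B$.

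We claim that $\Phi$ is not valid at any point $\alpha'$ of another region. Choose $Z$ whose form has opposite signs on $C$ and at $\alpha'$, say positive on $C$. The convex function $\Phi(\cdot,x^Z)$ equals the linear function $A_Z^-$ on $O$, and so it is at least $A_Z^-$ everywhere. By (8),

$$\Phi(\alpha',x^Z)\ge A_Z^-(\alpha')>A_Z^+(\alpha')\ge\operatorname{env}_{\alpha'}(x^Z).$$

This proves the claim, so distinct regions yield distinct entries of the table. □

We will count regions by fixing one coordinate at a time. This device is classical for threshold functions (Muroga, 1965). See also Padrol, Philippe, and Santos (2022) for an inductive count of regular triangulations.

**Lemma 1.** *Let $\beta_1,\dots,\beta_k$ be coordinates. For each $i$ in some subset of $\{1,\dots,k\}$, let $Q_i$ distinct forms be given, each equal to $\beta_i$ plus a linear form in $\beta_1,\dots,\beta_{i-1}$. Then these forms together have at least $\prod_i(Q_i+1)$ regions.*

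*Proof.* Consider a region, in the space of $\beta_1,\dots,\beta_{i-1}$, of the forms with index less than $i$. At a generic point of this region, the $Q_i$ forms with index $i$ vanish at $Q_i$ distinct values of $\beta_i$. Hence its sign pattern has at least $Q_i+1$ extensions. The result follows by induction. □

**Example 1.** Let $s=1$, $n=3$, $m=2$, and let $U$ be the positive orthant. Equation (54) of Sherali (1997), with the zero function adjoined to its list, is valid whenever $\alpha_{12}$ is the smallest coefficient. Permuting the variables gives a table with three entries. The envelope at the center of $H$ is $\frac12\min\{\alpha_{12},\alpha_{13},\alpha_{23}\}$, so the convexity argument of Theorem 2 shows that $\Lambda(U)=3$.

## 3. A quadratic function having many circuits as contact sets

In this section, we construct the circuits required by Theorem 2. A small group of variables runs through a long cycle of states, and each remaining variable switches on at a freely chosen time. Every choice of the switching times gives a circuit, and all these circuits are contact sets of one quadratic function.

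Assume that $2\le m\le R^{1/3}$. Assume also that $\rho>1$, since otherwise the lower bounds in (6) are trivial. Put

$$K=\Big\lfloor\frac R{m\log R}\Big\rfloor,\qquad L=2sK,\qquad R'=R-16K-m-2.\tag{9}$$

Then $R>K\ge2^{29}$ and $K\ge R^{2/3}/(2\log R)$. It follows that $K\ge m+2$, $2^K>R$, and $R'\ge R-17K$.

At a vertex of $G$, each GUB set makes one of $s+1$ *choices*: one of its variables equals 1, or none does (the *empty* choice). Divide the GUB sets into four groups.

(a) There are $m$ *fixed* sets. In each, one specified variable is held at 1.

(b) There are $16K$ *control* sets. Select $4L=8sK$ distinct *control variables* $y_1,\dots,y_{4L}$, taking $y_i$ from the control set numbered $i$ modulo $16K$. Cyclically consecutive control variables then lie in different sets, and each set contains at most $\lceil s/2\rceil$ control variables. Each control set is given a *default* choice that is not a control variable. It is allowed to choose only its default or one of its control variables.

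(c) There are $R'$ *free* sets, labeled $1,\dots,R'$.

(d) There are two *spare* sets, both given the label 0.

The restrictions in (a) and (b) define a face $G'$ of $G$, with vertex set $V'$. In each free or spare set $r$, number the choices $0,1,\dots,s$ in some order. For $1\le l\le s$, let $\xi_{(r,l)}$ indicate that the choice made has number at least $l$. This is an affine function of $x$, and the choices of set $r$ correspond to the binary solutions of

$$\xi_{(r,1)}\ge\xi_{(r,2)}\ge\dots\ge\xi_{(r,s)}.\tag{10}$$

We call $l$ the *level* of the index $j=(r,l)$. The variables $(y,\xi)$ are affine coordinates on $G'$. The defaults and the numberings will be specified in Sections 4 and 5.

Let $\mathcal P$ be the space of functions on $V'$ spanned by the monomials in $(y,\xi)$ having at most $m$ factors, taken from distinct GUB sets. Since $V'$ is a product over the GUB sets, these monomials form a basis of $\mathcal P$. Moreover,

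$$\alpha\mapsto\phi_\alpha|_{V'}\quad\text{maps }\mathbb R^T\text{ linearly onto }\mathcal P.\tag{11}$$

Indeed, $\mathcal P$ is also spanned by the products of at most $m$ of the $x$-variables from distinct nonfixed sets. Each such product can be raised to order $m$ by means of the variables held at 1.

Next, define the *states* to be the triples $\omega=(t,a,b)$ with $0\le t<L$ and $a,b\in\{0,1\}$, and put $\lambda_\omega=(-1)^{a+b}$. The four states with a given $t$ form *block* $t$. Identify the states, in the order

$$\dots,(t,0,0),(t,0,1),(t,1,1),(t,1,0),(t+1,0,0),\dots,$$

with the consecutive edges of the cycle on $y_1,\dots,y_{4L}$. Let $y^\omega$ be the incidence vector of the edge $\omega$.

The cycle is even and $\lambda$ alternates along it. Hence the linear dependences among the vectors $y^\omega$ are precisely the multiples of $\lambda$. Call a function $g$ of the states *balanced* if $\sum_\omega\lambda_\omega g(\omega)=0$. It follows that

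$$g\text{ is balanced}\iff g(\omega)=\hat g(y^\omega)\ \ \forall\omega,\ \text{ for some linear function }\hat g.\tag{12}$$

Give each free or spare set $r$ the *clock*

$$c_r(t,a,b)=\begin{cases}2t+a&\text{if binary digit $t$ of the label of $r$ is }0,\\ 2t+b&\text{if this digit is }1.\end{cases}\tag{13}$$

Each value of $c_r$ is taken at exactly two states, and these have opposite signs. Therefore every function of $c_r$ is balanced.

A *schedule* $\tau$ assigns integers $0\le\tau_{(r,1)}\le\dots\le\tau_{(r,s)}\le2L$ to each free or spare set. Given $\tau$, define $v^\omega\in V'$ by

$$y=y^\omega,\qquad\xi_j=1\iff c_r(\omega)\ge\tau_j\quad\text{for each }j=(r,l),\tag{14}$$

noting that (10) holds. Let $Z_\tau$ be the set of these $4L$ points.

**Lemma 2.** *For each schedule $\tau$, the set $Z_\tau$ is a circuit with dependence $\lambda$. Moreover, there is a single vector $\alpha^*\in\mathbb R^T$ such that every $Z_\tau$ is a contact set of $\phi_{\alpha^*}$.*

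*Proof.* The constant function and all the coordinates in (14) are balanced, so $\lambda$ is an affine dependence. The $y$-coordinates show that it is unique up to scaling.

For the second assertion, put

$$P(y)=\Big(\sum_iy_i-2\Big)^2+\sum y_iy_k,$$

where the last sum is over the pairs $i<k$ that are not adjacent on the cycle. For binary $y$, we have $P(y)=0$ if $y$ is some $y^\omega$, and $P(y)\ge1$ otherwise. Using (12), define

$$F=MP(y)-\sum_{j=(r,l)}\hat c_r(y)\,\xi_j,\tag{15}$$

where $M$ is a constant. This function is quadratic, so its restriction to $V'$ belongs to $\mathcal P$. It does not depend on $\tau$.

Given $\tau$, the function $g(\omega)=\sum_{j=(r,l)}\min\{0,\tau_j-\frac12-c_r(\omega)\}$ is balanced. Consider

$$MP(y)+\sum_{j=(r,l)}\big(\tau_j-\tfrac12-\hat c_r(y)\big)\xi_j-\hat g(y),\tag{16}$$

which differs from $F$ by an affine function. When $y=y^\omega$, every $\xi_j$ has a nonzero coefficient in (16). Hence (16) is minimized over binary $\xi$ only at the point (14), where it equals zero. For all other binary $y$, (16) is positive if $M$ is large enough. One value of $M$ serves all the finitely many schedules. Thus (16) is nonnegative on $V'$ and vanishes precisely on $Z_\tau$.

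By (11), choose $\alpha^*$ such that $\phi_{\alpha^*}=F$ on $V'$. There is an affine function that is zero on $V'$ and positive on $V\setminus V'$. Subtracting a large multiple of it from the affine underestimator just found shows that $Z_\tau$ is a contact set of $\phi_{\alpha^*}$ on all of $V$. □

Write $D_\tau(f)=\sum_\omega\lambda_\omega f(v^\omega)$. We now select schedules for which these forms have the structure required by Lemma 1.

A *free term* is a set $J$ of $m$ indices $(r,l_r)$ from distinct free sets. Put $\xi_J=\prod_{j\in J}\xi_j$, and call $\sum_r l_r$ the *height* of $J$. For each free term, designate two of its indices as *pivots*. Fix a position $t_J<K$ at which the labels of the two pivot sets have different binary digits. Such a position exists since $2^K>R$. A schedule is *adapted* to $J$ if:

(i) $\tau_j=2t_J+1$ for both pivots $j$;

(ii) for the other indices $(r,l)$ in the sets that meet $J$, we have $\tau_{(r,l)}=0$ if $l\le l_r$, and $\tau_{(r,l)}=2L$ if $l>l_r$;

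(iii) in all other free sets, every $\tau_j$ is even and at least $2K$.

No condition is imposed on the spare sets.

**Lemma 3.** *Let $\tau$ be adapted to $J$. Then:*

(a) *$D_\tau(\xi_J)=1$, and $D_\tau(\xi_I)=0$ for each free term $I\ne J$ whose height is at least that of $J$;*

(b) *given $J$, the form $D_\tau$ on $\mathcal P$ determines $\tau$ on all the free sets.*

*Proof.* (a) On each block other than $t_J$, all variables of the free sets are constant. Such a block contributes zero to $D_\tau(\xi_I)$.

On block $t_J$, the two pivot variables equal $a$ and $b$ in some order. The variables with $\tau_j=0$ in (ii) equal 1, and all remaining variables of the free sets equal 0. The sum $\sum_{a,b}(-1)^{a+b}\xi_I$ is therefore 1 if $I$ contains both pivots and consists of indices $(r,l)$ with $r$ meeting $J$ and $l\le l_r$. Otherwise it is 0. Any such $I\ne J$ has smaller height than $J$.

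(b) Only the entries in (iii) need to be recovered. For $1\le t<L$, let $y_{i(t)}$ be the control variable shared by the edges $(t-1,1,0)$ and $(t,0,0)$. These have signs $-1$ and $+1$, respectively. Hence, for even $\tau_j$, the value $D_\tau(y_{i(t)}\xi_j)$ is 1 if $\tau_j=2t$, and is 0 otherwise. This determines $\tau_j$, which equals $2L$ if all these values vanish. □

**Theorem 3.** *Let $2\le m\le R^{1/3}$ and $\rho>1$. Let $\bar\alpha\in\mathbb R^T$, and let $\mathcal J$ be a family of $\kappa\binom{R'}m$ free terms. Suppose that each $J\in\mathcal J$ has at least*

$$Q=2^{-R}K^{(R-19K)s}\tag{17}$$

*adapted schedules $\tau$, no two of which agree on all the free sets, such that $Z_\tau$ is contained in some contact set of $\phi_{\bar\alpha}$. Then*

$$\Lambda(U)\ge\rho^{\,n\kappa\binom Rm}\quad\text{for every open set }U\ni\bar\alpha.$$

*Proof.* Choose $\varepsilon>0$ such that $\alpha^0=\bar\alpha+\varepsilon\alpha^*\in U$. For each of the given schedules, there are affine functions $\bar\ell$ and $\ell^*$ such that $\phi_{\bar\alpha}-\bar\ell$ and $\phi_{\alpha^*}-\ell^*$ are nonnegative on $V$, the first vanishing on $Z_\tau$ and the second precisely on $Z_\tau$. Using $\bar\ell+\varepsilon\ell^*$, we see that $Z_\tau$ is a contact set of $\phi_{\alpha^0}$.

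Order the monomial basis of $\mathcal P$ so that the $\xi_J$, $J\in\mathcal J$, come last, in order of nondecreasing height. By Lemmas 1 and 3, the forms $D_\tau$ have at least $Q^{|\mathcal J|}$ regions in $\mathcal P$. By (11), they have equally many in $\mathbb R^T$. Theorem 2 now gives $\log\Lambda(U)\ge|\mathcal J|\log Q$.

Since $K\log K\le R/2$ and $R\le n$, we have $\log Q\ge n(\log K-11)>0$. Also, a random $m$-subset of the GUB sets contains a nonfree set with probability at most $17Km/R\le17/\log R$. Hence

$$\log\Lambda(U)\ge\kappa\binom Rm\Big(1-\frac{17}{\log R}\Big)n(\log K-11)\ge\kappa\binom Rm n(\log K-28).$$

Finally, $K\ge R/(2m\log R)$ gives $\log K-28\ge\log\rho$. □

## 4. Convex envelopes near a combinatorial multilinear function

The $k$th affine function in (4a) agrees with $\phi_e$ at all vertices having $k$ or $k+1$ ones. To apply Theorem 3 with $\bar\alpha=e$, we therefore need schedules along which the number of ones is nearly constant.

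**Theorem 4.** *Let $s\ge1$ and $2\le m\le R^{1/3}$. For every open set $U\subseteq\mathbb R^T$ containing $e$,*

$$\rho^{nd}\le\Lambda(U)\le(2R)^{nd}.$$

*Proof.* The upper bound is given by Theorem 1. For the lower bound, assume that $\rho>1$.

Let the default of each control set be its empty choice. The fixed and control sets then contribute exactly $m+2$ ones at every state. Call a free or spare set *forward* if its empty choice has number 0, and *backward* if it has number $s$. Then

$$\sigma_r=\xi_{(r,1)}\ \text{ for a forward set},\qquad\sigma_r=1-\xi_{(r,s)}\ \text{ for a backward set}.\tag{18}$$

Make $\lfloor R'/2\rfloor$ free sets forward and the others backward. Take one spare set of each kind. Let $\mathcal J$ consist of all free terms, with arbitrary pivots, so that $\kappa=s^m$.

Fix $J\in\mathcal J$, and put $h=\lfloor R'/2\rfloor-m$, so that $2h\ge R-19K$. Select $h$ forward and $h$ backward free sets that do not meet $J$. In the unselected free sets that do not meet $J$, put $\tau_j=2L$. Define

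$$W_k=\{2t:\ kK\le t<(k+1)K\}\quad\text{for }k=1,\dots,2s-1.\tag{19}$$

In a selected backward set, choose $\tau_{(r,l)}\in W_l$. In a selected forward set, choose $\tau_{(r,l)}\in W_{s-1+l}$. These entries increase with $l$, and the variables appearing in (18) all have their entries in $W_s$.

We require further that the $h$ entries in $W_s$ of the forward sets form the same multiset as those of the backward sets. By (18), the selected sets then contribute exactly $h$ ones at every state. There are $\binom{h+K-1}h\le2^R$ possible multisets. By the Cauchy–Schwarz inequality, at least $2^{-R}K^{2h}$ pairs of $h$-tuples have equal multisets. Counting the other entries as well, we have at least $2^{-R}K^{2hs}\ge Q$ possibilities.

It remains to deal with the sets that meet $J$. For these, $\sigma_r$ is constant over the states unless the variable in (18) is a pivot. Let $r'$ be the pivot set whose clock uses $a$ on block $t_J$, and let $r''$ be the other pivot set.

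If $\sigma_{r'}$ is constant, put $\tau_j=2L$ in both spare sets. Otherwise, put $\tau_j=2t_J+1$ throughout the spare set of the kind opposite to $r'$, and $\tau_j=2L$ in the other spare set. The clock of a spare set always uses $a$. Hence the variables of the first spare set equal the pivot variable of $r'$ at every state. By (18), this spare set and $r'$ together contribute exactly one to $\sum_jx_j$.

In either case, $\sum_jx_j$ equals a constant plus $\sigma_{r''}$ on $Z_\tau$. It thus takes at most two values, which are consecutive and lie between $m$ and $R$. By (4a), $Z_\tau$ is contained in a contact set of $\phi_e$. Theorem 3 completes the proof. □

**Remark 1.** If $R\to\infty$ and $m=R^{o(1)}$, then $\log\Lambda(U)=(1+o(1))\,nd\log R$. The same estimate holds for a table covering all functions with terms of orders $2,\dots,m$. Indeed, such a table restricts to one for $\mathbb R^T$, and the proof of Theorem 1 applies with $(1+o(1))d$ coefficients. The estimate is also unaffected if formulae that differ by a permutation of the variables are stored only once, since this saves a factor of at most $n!$.

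**Example 2.** Take $s=1$ and $m=2$. For any $\delta>0$, even one depending on $n$, the functions $\sum_{i<j}\alpha_{ij}x_ix_j$ with $|\alpha_{ij}-1|<\delta$ require $n^{(1/2+o(1))n^3}$ formulae over $H$. Rikun's formula for $\alpha=e$ has only $n$ pieces.

## 5. Concave envelopes near a combinatorial multilinear function

The concave envelope of $\phi_\alpha$ is $-\operatorname{env}_{-\alpha}$, so we now work near $-e$. Here $\binom Rm$ degrees of freedom are lost, one for each product of $m$ GUB sums.

**Theorem 5.** *Let $s\ge1$ and $2\le m\le R^{1/3}$. There is a neighborhood $U_0$ of $-e$ such that, for every open set $U$ with $-e\in U\subseteq U_0$,*

$$\rho^{n\bar d}\le\Lambda(U)\le(2R)^{n\bar d}.$$

*Proof.* Each of the finitely many triangulations fits a closed set of vectors $\alpha$. We can therefore choose $U_0$ so that any triangulation fitting a point of $U_0$ also fits $-e$. Let $\Delta$ be such a triangulation.

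For an $m$-subset $E$ of $\{1,\dots,R\}$, put $g_E=\prod_{r\in E}\sigma_r$, so that $\phi_e=\sum_Eg_E$. The maximum in (4b) is attained by listing the $\sigma_r(x)$ in nonincreasing order. Consequently,

$$\sum_Eg_E^\Delta(x)=-\operatorname{env}_{-e}(x)=\sum_E\min_{r\in E}\sigma_r(x).\tag{20}$$

For $r\in E$, we have $g_E\le\sigma_r$ on $V$, and hence $g_E^\Delta\le\sigma_r$ on $G$. Thus (20) forces $g_E^\Delta=\min_{r\in E}\sigma_r$ for every $E$. Integrating, the sum of the $s^m$ numbers $\mu_J(\Delta)$ that correspond to the terms of $g_E$ is independent of $\Delta$. The vector $\mu(\Delta)$ is therefore determined by $\bar d$ of its components, and Theorem 1 gives the upper bound.

The lower bound is trivial if $s=1$ or $\rho\le1$. Suppose then that $s\ge2$ and $\rho>1$. Since $\lceil s/2\rceil<s$, the default of each control set can be taken to be one of its variables. Then $\sigma_r=1$ on $V'$ for all fixed and control sets. Make every free and spare set forward, so that $\sigma_r=\xi_{(r,1)}$.

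Let $\mathcal J$ consist of the free terms having at least one index of level 2 or more, so that $\kappa=s^m-1$. Take such an index as one of the pivots. Given $J\in\mathcal J$, put $\tau_j=2L$ in the spare sets, and choose $\tau_{(r,l)}\in W_l$ arbitrarily in each free set that does not meet $J$. This gives $K^{(R'-m)s}\ge Q$ adapted schedules.

At most one pivot has level 1. Let $c$ be the clock of its set, or any clock if there is no such pivot. All other indices of level 1 have even $\tau_j$, and for even $\tau_j$ the conditions $c_r(\omega)\ge\tau_j$ and $c(\omega)\ge\tau_j$ are equivalent. Hence every $\sigma_r(v^\omega)$ is a nondecreasing function of $c(\omega)$. The sets $\{r:\sigma_r(v^\omega)=1\}$ therefore form a chain.

Order the GUB sets so that each member of this chain is an initial segment. At a point of $Z_\tau$ having $q$ ones, the corresponding affine function in (4b) equals

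$$-\sum_{k=m}^q\binom{k-1}{m-1}=-\binom qm,$$

which is the value of $\phi_{-e}$. Thus $Z_\tau$ lies in a contact set of $\phi_{-e}$, and Theorem 3 applies. □

**Remark 2.** For $s=1$, Theorem 5 says that one formula suffices. This case is known: by Lovász (1983), the same formula is valid for all $\alpha\le0$.

**Example 3.** Take $m=s=2$, so that $n=2R$. The quadratic functions with coefficients sufficiently close to 1 require $R^{(4+o(1))R^3}$ formulae for their convex envelopes, and $R^{(3+o(1))R^3}$ for their concave envelopes.

## 6. Conclusions and an extension to lattices

We have determined, to first order in the exponent, the size of a look-up table for multilinear functions of order $m=R^{o(1)}$ over $R\to\infty$ GUB sets of equal size. This was done for all coefficients, as well as near the two cases solved by Sherali (1997). The quadratic case over $H$ also has a consequence for the geometry of numbers.

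Let $\psi$ be a positive definite quadratic form on $\mathbb R^n$. The cells of its *Delaunay subdivision* are the convex hulls of the contact sets of $\psi$, defined as before with $\mathbb Z^n$ in place of $V$. The Delaunay subdivisions that are triangulations, taken up to the action of $GL_n(\mathbb Z)$, are the *primitive L-types* of Voronoi (1908). Their number $\nu_n$ equals $1,1,3,222$ for $n=2,3,4,5$ (see Engel and Grishukhin, 2002). We use two known facts.

(A) The forms whose Delaunay subdivision is a triangulation are dense among the positive definite forms (Voronoi, 1908; see Schürmann, 2009).

(B) Every $n$-dimensional lattice has a basis in which all Voronoi relevant vectors have coordinates of absolute value at most $n^2$ (Hunkenschröder, Reuland, and Schymura, 2020). These are the vectors that define facets of the Voronoi cell or, equivalently, the edge vectors of the Delaunay subdivision.

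**Theorem 6.** *As $n\to\infty$, $\ \log\nu_n=\frac12n^3\log n+O(n^3\log\log n)$.*

*Proof.* For the lower bound, let $s=1$ and $m=2$. Consider $\psi(x)=\sum_iM_ix_i^2+\phi_\alpha(x)$, where $\alpha$ lies in a bounded open set and all $M_i$ are sufficiently large. These forms constitute an open set of positive definite forms. For each affine piece $\ell$ of $\operatorname{env}_\alpha$, the function

$$\sum_iM_ix_i(x_i-1)+\phi_\alpha(x)-\ell(x)$$

equals $\phi_\alpha-\ell$ at binary points. It is positive at all other integer points, because at these points $\sum_ix_i(x_i-1)$ is at least a fixed positive multiple of $1+\|x\|^2$. Hence the Delaunay subdivision of $\psi$ consists of the integer translates of the subdivision of $H$ induced by $\operatorname{env}_\alpha$.

By (A), this subdivision is a triangulation for a dense set of $\alpha$. The corresponding formulae are finite in number and are valid on closed sets, so they form a table for $\mathbb R^T$. Thus at least $\Lambda(\mathbb R^T)$ Delaunay triangulations refine the tiling by unit cubes.

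In each of these, the unit vectors are edge vectors, and all edge vectors lie in $\{0,\pm1\}^n$. A matrix carrying one of them to another must therefore have entries in $\{0,\pm1\}$. This gives $\nu_n\ge3^{-n^2}\Lambda(\mathbb R^T)$, and Theorem 4 yields the lower bound.

For the upper bound, we use a periodic version of (7), namely the functional of Rajan (1994). By (B), each primitive L-type has a representative $\Delta$ whose edge vectors have entries of absolute value at most $n^2$. Summing over one simplex $S=\operatorname{conv}\{v_0,\dots,v_n\}$ from each translation class, put

$$B_\Delta=\sum_Sn!\operatorname{vol}(S)\sum_{i<k}(v_i-v_k)(v_i-v_k)^{\mathsf T}.$$

The volumes sum to 1, so $B_\Delta$ is a symmetric integer matrix with entries of absolute value at most $n!\,n^6$.

For any quadratic form $\psi$, at the point of $S$ with barycentric coordinates $\theta$, we have

$$\psi^\Delta-\psi=\sum_{i<k}\theta_i\theta_k\,\psi(v_i-v_k).$$

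Each product $\theta_i\theta_k$ has mean $1/((n+1)(n+2))$ over $S$. Hence the integral of $\psi^\Delta-\psi$ over a period depends only on $\psi$ and $B_\Delta$.

Now suppose that $B_{\Delta'}=B_\Delta$, and let $\psi$ be a form with Delaunay triangulation $\Delta$. Since $\psi^\Delta$ is the convex envelope of the restriction of $\psi$ to $\mathbb Z^n$, we have $\psi^{\Delta'}\ge\psi^\Delta$. The integrals are equal, so these functions coincide. Each simplex of $\Delta'$ then lies in a simplex of $\Delta$, whose only integer points are its vertices. Thus $\Delta'=\Delta$. Consequently,

$$\nu_n\le(2\,n!\,n^6+1)^{n(n+1)/2},$$

which gives the upper bound. □

The bases of the two bounds in (6) differ by a factor of order $m\log R$. Our estimates therefore do not determine the second-order term in the exponent. Nor do they give the leading term when $R$ is bounded or when $m$ is a fixed positive power of $R$. GUB sets of unequal sizes and sparse sets of terms also remain to be investigated.
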